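# Why Them and Not Us? A Tetrachotomy for Joint Contrastive Explanations in $\mathcal{EL}_\bot$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contrastive ABox explanation uses one pattern of assertions to show why one individual (the fact) is an instance of a concept while another (the foil) is not. We ask what happens when the pattern has to serve a group of facts and a group of foils. We require that the pattern itself entails the concept, and that every fact matches it in the given ABox. Such joint explanations need not exist.

For a fixed $\mathcal{EL}_\bot$ TBox, concept and data signature, exactly four cases occur. In data complexity, existence is in AC⁰, NP-complete, PSpace-complete or ExpTime-complete. Over $N$ individuals, a smallest explanation has worst-case size $O(1)$, $2^{\Theta(\sqrt{N\log N})}$, $2^{\Theta(N)}$ or $2^{\Theta(N\log N)}$, respectively. The same four cases govern the verification of subset-minimal differences. Which case applies can be computed in exponential time.

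## 1 Introduction

The user of a description logic knowledge base can ask why an assertion is entailed and receive a justification [19]. She can also ask why it is not, and receive an abductive hypothesis [10]. Following Lipton [14], Koopmann, Mahmood, Ngonga Ngomo and Tiwari [11] combined the two questions. Their *contrastive explanations* (CEs) instantiate one ABox pattern twice: for a *fact*, which is an instance of a concept, and for a *foil*, which is not. The assertions missing for the foil form the *difference*. Mahmood et al. [17] have since proposed other definitions, again for one fact and one foil.

Queries usually have many answers. Concept learning, one of the applications named in [11], likewise starts from sets of examples. It is therefore natural to ask why *these* individuals are instances and *those* are not. Consider a TBox that decides who is invited to a workshop:

$$(a)\ \ \mathsf{Laureate}\sqsubseteq\mathsf{Invited},\qquad (b)\ \ \exists\mathsf{advisor}.\mathsf{Invited}\sqsubseteq\mathsf{Invited}.$$

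The ABox is

$$\begin{aligned}
&(1)\ \mathsf{advisor}(\mathsf{alice},\mathsf{dana}), &&(2)\ \mathsf{advisor}(\mathsf{dana},\mathsf{emil}),\\
&(3)\ \mathsf{advisor}(\mathsf{carol},\mathsf{finn}), &&(4)\ \mathsf{advisor}(\mathsf{finn},\mathsf{emil}),\\
&(5)\ \mathsf{advisor}(\mathsf{bob},\mathsf{gus}), &&(6)\ \mathsf{advisor}(\mathsf{gus},\mathsf{hana}),\\
&(7)\ \mathsf{Laureate}(\mathsf{dana}), &&(8)\ \mathsf{Laureate}(\mathsf{emil}).
\end{aligned}$$

Why are Alice and Carol invited, but not Bob? Alice's advisor is a laureate, but this does not account for Carol. An answer for both is: "*Their advisor's advisor is a laureate, and Bob's is not.*" Without (2), both are still invited, but they have no reason in common.

Thus even the existence of an explanation, which is guaranteed for one fact, becomes a problem. Its difficulty depends on the TBox. Consider two more axioms:

$$(c)\ \ \exists\mathsf{coauthor}.\mathsf{Invited}\sqsubseteq\mathsf{Invited},\qquad
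(d)\ \ \exists\mathsf{advisor}.\mathsf{Invited}\sqcap\exists\mathsf{coauthor}.\mathsf{Invited}\sqsubseteq\mathsf{Invited}.$$

Existence turns out to be NP-complete for $\{a,b\}$, PSpace-complete for $\{a,b,c\}$ and ExpTime-complete for $\{a,d\}$. We show that every $\mathcal{EL}_\bot$ TBox behaves like one of these three, or like $\{a\}$.

The closest earlier result is the trichotomy of Lutz and Sabellek [15]: evaluating an $\mathcal{EL}$ ontology-mediated query is in AC⁰, NL-complete or PTime-complete. We take from them the plan of cutting minimal tree-shaped ABoxes into pieces and gluing the pieces into reductions. Their classes do not determine our problem, since $\{a,b\}$ and $\{a,b,c\}$ are both NL-complete to evaluate. A reduction for evaluation only has to control whether an individual is an instance. Ours has to control every reason for which it is one.

Concepts shared by several examples have long been studied through products [2, 8], with bounds for a logic as a whole. We know of no earlier classification by individual ontology. Our treatment of most general concepts adapts the idea of a frontier, used for fitting problems in [4]. Our three hardness levels come from intersecting unary automata [22, 9], word automata [12] and tree automata [7, 21]. The sparse case follows known arguments for unary and sparse word languages [5, 6].

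**Contributions.** Table 1 gives an overview.

1. We define joint CEs and divide all $\mathcal{EL}_\bot$ queries into four classes, computable in exponential time.
2. We show that the reasons of an individual can be prescribed exactly by a tree automaton over pieces of reasons (Lemma 10).
3. We classify existence, subset-minimality of the difference, and explanation size. The lower bounds hold for *every* query in the respective class.

Proofs not given in the main text are in the appendix.

| class | example | existence (Thm. 11) | $\subseteq$-minimal difference (Thm. 13) | size (Thm. 14) |
|---|---|---|---|---|
| finite | $\{a\}$ | in AC⁰ | in PTime | $O(1)$ |
| sparse | $\{a,b\}$ | NP-complete | coNP-complete | $2^{\Theta(\sqrt{N\log N})}$ |
| linear | $\{a,b,c\}$ | PSpace-complete | PSpace-complete | $2^{\Theta(N)}$ |
| branching | $\{a,d\}$ | ExpTime-complete | ExpTime-complete | $2^{\Theta(N\log N)}$ |

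*Table 1: Joint CEs for a fixed $\mathcal{EL}_\bot$ query and data with $N$ individuals.*

## 2 Description Logics

$\mathcal{EL}_\bot$ concepts are built from concept names, $\top$, $\bot$, $\sqcap$ and $\exists r$, with the usual semantics [1]. An ABox is a finite set of assertions $A(c)$ and $r(c,d)$, where $A$ is a concept name.

A *query* $Q=\langle\mathcal T,\Sigma,C\rangle$ consists of an $\mathcal{EL}_\bot$ TBox, a finite set $\Sigma$ of concept and role names, and an $\mathcal{EL}_\bot$ concept. All ABoxes use only names from $\Sigma$, which may include every name of $\mathcal T$ and $C$. "Consistent" means consistent with $\mathcal T$. By introducing names outside $\Sigma$, we may assume that $\mathcal T$ is in normal form [1] and that $C$ is a concept name.

A *tree* $T=\langle L;(r_1,T_1),\dots,(r_k,T_k)\rangle$ has a root labelled by a set $L\subseteq\Sigma$ of concept names, and unordered subtrees $T_j$ attached by roles $r_j\in\Sigma$. Trees are finite, and we identify isomorphic ones. A tree can be read as an ABox or as an $\mathcal{EL}$ concept. We write $T\to(\mathcal A,c)$ if some homomorphism from $T$ to $\mathcal A$ sends the root to $c$. The set of these $c$ is the *extension* $T^{\mathcal A}$. Homomorphisms between trees preserve the root.

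A tree is *reduced* if no node has two children, attached by the same role, such that one of their subtrees maps to the other. Deleting such subtrees turns any tree into a homomorphically equivalent reduced one. By induction on depth, there are finitely many reduced trees of each depth, and their only endomorphism is the identity.

Let $\mathsf N$ consist of $\top$, $\bot$ and the concept names of $Q$. The *type* $\tau(T)$ is the set of all $B\in\mathsf N$ that $\mathcal T$ and $T$ entail at the root. For a set $Z$ of pairs $(r,A)$ with $r\in\Sigma$ and $A\in\mathsf N$, put

$$\theta(L,Z)=\Big\{B\in\mathsf N\ \Big|\ \mathcal T\models \mathop{\sqcap}_{A\in L}A\ \sqcap\mathop{\sqcap}_{(r,A)\in Z}\exists r.A\ \sqsubseteq B\Big\}.$$

The function $\theta$ is monotone and computable in polynomial time. We use two standard consequences of the completion calculus and of unravelling [1, 16].

* **F1.** If $T=\langle L;(r_1,T_1),\dots,(r_k,T_k)\rangle$, then $\tau(T)=\theta\big(L,\bigcup_j\{r_j\}\times\tau(T_j)\big)$.
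* **F2.** An ABox $\mathcal A$ is inconsistent iff some tree $T$ with $\bot\in\tau(T)$ maps to it. If $\mathcal A$ is consistent and $B\in\mathsf N$, then $\mathcal T,\mathcal A\models B(c)$ iff $T\to(\mathcal A,c)$ for some $T$ with $B\in\tau(T)$.

In particular, $S\to T$ implies $\tau(S)\subseteq\tau(T)$, and an ABox that maps to a consistent ABox is consistent.

## 3 Joint Contrastive Explanations

Fix a query $Q$. A *joint contrastive problem* (CP) is a triple $\langle\mathcal A,\mathbf a,\mathbf b\rangle$. Here $\mathcal A$ is an ABox, $\mathbf a$ is a nonempty set of instances of $C$ (the *facts*), and $\mathbf b$ is a nonempty set of non-instances (the *foils*). Both sets are finite. Since there is a foil, $\mathcal A$ is consistent. A *pattern* is an ABox over variables, with a distinguished variable $x$.

**Definition 1.** A *joint CE* $E$ for $\langle\mathcal A,\mathbf a,\mathbf b\rangle$ consists of a pattern $q$, a map $h_c$ from variables to individual names for each $c\in\mathbf a\cup\mathbf b$, and a set $\mathcal C_b$ for each $b\in\mathbf b$. We require $h_c(x)=c$ and the following.

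* **J1.** $\mathcal T,q\models C(x)$, and no proper subset of $q$ has this property.
* **J2.** $h_a(q)\subseteq\mathcal A$ for every fact $a$.
* **J3.** For every foil $b$, the *conflict set* $\mathcal C_b$ is a minimal subset of $\mathcal A$ such that $(\mathcal A\setminus\mathcal C_b)\cup h_b(q)$ is consistent.

The *size* of $E$ is $|q|$. Its *difference* is $\mathsf{diff}(E)=\bigcup_{b\in\mathbf b}h_b(q)\setminus\mathcal A$.

The maps $h_b$ may use fresh individuals. The atoms that all of them send into $\mathcal A$ form the *commonality*. From now on, CE means joint CE.

**Example 2.** The explanation in the introduction has the pattern $\{\mathsf{advisor}(x,y),\mathsf{advisor}(y,z),\mathsf{Laureate}(z)\}$. The role atoms are its commonality, its difference is $\{\mathsf{Laureate}(\mathsf{hana})\}$, and its conflict set is empty.

For one fact and one foil, Definition 1 gives the syntactic CEs of [11] with one change. Conditions C1 and C4 there impose entailment and minimality on the *instantiated* pattern. Condition J1 imposes them on the pattern itself, as the prototype of [11] does in its Steps P2′ and P3′.

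The distinction matters for our question. Given any finite family of ABoxes that use the same names, one pattern whose atoms share no variables can be mapped onto each of them. Testing only instantiations would thus let facts share a pattern without sharing a reason.

**Decision Problems.** The *existence problem* asks whether a given CP has a CE. The *verification problem* asks whether a given CE $E$ for a given CP is *difference-minimal*, meaning that no CE $E'$ has $\mathsf{diff}(E')\subsetneq\mathsf{diff}(E)$. In both problems $Q$ is fixed and inputs are assumed to be valid, which can be checked in polynomial time. Hardness is under polynomial-time reductions.

We write $\mathsf{size}_Q(N)$ for the maximal size of a smallest CE, taken over all CPs that have at most $N$ individuals and admit a CE.

## 4 Reasons

Joint CEs are governed by the most general concepts over $\Sigma$ that imply $C$.

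**Definition 3.** A *reason* is a consistent reduced tree $R$ with $C\in\tau(R)$ such that, for every tree $S$, if $S\to R$ and $C\in\tau(S)$, then $R\to S$.

Reasons have three basic properties.

* **R1.** In a consistent ABox, $c$ is an instance of $C$ iff some reason maps to $(\mathcal A,c)$. This follows from F2, because only finitely many reduced trees map to a given tree.
* **R2.** Every homomorphism between reasons is an isomorphism. Indeed, there is a homomorphism back, and both compositions are identities.
* **R3.** Every reason satisfies J1. Otherwise R1 gives a homomorphism from a reason that misses one of its atoms, contradicting R2.

**Lemma 4.** *Let $P=\langle\mathcal A,\mathbf a,\mathbf b\rangle$ be a CP.*

1. *If a pattern entails $C(x)$ and maps to $(\mathcal A,a)$ for every fact $a$, then some subset of it is the pattern of a CE.*
2. *$P$ has a CE iff $\mathbf a\subseteq R^{\mathcal A}$ for some reason $R$.*
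3. *$P$ has a CE with difference contained in a given ABox $\Delta$ iff some reason $R$ with $\mathbf a\subseteq R^{\mathcal A}$ has, for every foil $b$, a homomorphism to $(\mathcal A\cup\Delta,b)$ with consistent image.*

*Proof.* A conflict set for $b$ exists iff $h_b(q)$ is consistent.

For (1), take a minimal subset $q$ that entails $C(x)$. It is consistent, since it maps to $\mathcal A$. Let $h_b$ send $x$ to $b$ and the other variables to distinct fresh names. Then $h_b(q)$ is isomorphic to $q$, and hence consistent.

The "if" directions of (2) and (3) follow from (1) and R3, respectively. Conversely, the pattern $q$ of a CE is consistent, so a reason maps to $(q,x)$ by R1. Compose this map with the maps $h_c$. ∎

### 4.1 Profiles

To recognise reasons bottom-up, we record both what a tree entails and what its weakenings entail. A homomorphism $h:S\to T$ *splits* if $h\circ g$ is the identity for some homomorphism $g:T\to S$.

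**Definition 5.** Let $\tau^-(T)$ be the union of $\tau(S)$ over all non-splitting homomorphisms from trees $S$ to $T$. The *profile* of $T$ is $(\tau(T),\tau^-(T))$. A profile $(t,t^-)$ is *proper* if $t^-\neq t$ and $\bot\notin t$. It is *accepting* if it is proper and $C\in t\setminus t^-$.

**Lemma 6.** *Let $T=\langle L;(r_1,T_1),\dots,(r_k,T_k)\rangle$, where $T_j$ has profile $p_j=(t_j,t_j^-)$. Put*

$$Z=\bigcup_i\{r_i\}\times t_i,\qquad Z_j=(\{r_j\}\times t_j^-)\cup\bigcup_{i\ne j}\{r_i\}\times t_i.$$

1. *The profile of $T$ is given by $\tau(T)=\theta(L,Z)$ and*
$$\tau^-(T)=\bigcup_{A\in L}\theta(L\setminus\{A\},Z)\ \cup\ \bigcup_j\theta(L,Z_j).\tag{$*$}$$
2. *If this profile is proper, then $T$ is reduced, all $p_j$ are proper, the pairs $(r_j,p_j)$ are distinct, and $k\le|\Sigma|\cdot|\mathsf N|$.*
3. *$T$ is a reason iff its profile is accepting.*

By (1), replacing a subtree by another with the same profile preserves all profiles above it. By (3), such a replacement turns reasons into reasons.

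Let $\Pi$ be the set of profiles of subtrees of reasons. Every node of a reason yields a *production* $p\to\langle L;(r_1,p_1),\dots,(r_k,p_k)\rangle$. We call $p$ its *head* and the pairs $(r_j,p_j)$ its *slots*. These productions form a finite grammar. From $p\in\Pi$ it derives exactly the trees of profile $p$, each in exactly one way.

By (2), a node of such a tree is determined by its *address*, the sequence of slots leading to it. The *rank* of $p$ is the number of profiles reachable from $p$ in the grammar, including $p$.

### 4.2 Four Classes of Queries

Take a tree of profile $p\in\Pi$ and replace its maximal proper subtrees of profile $p$ by holes, ordered by address. We call the result a *$p$-block*. Its *arity* is the number of holes.

Filling the holes with trees of profile $p$ changes no profile inside the block. Consequently, the trees of profile $p$ correspond bijectively to the terms over $p$-blocks. A smallest such tree is a block of arity $0$.

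**Definition 7.** The query $Q$ is

* *finite* if all blocks have arity $0$;
* *sparse* if the maximal arity is $1$ and no $p\in\Pi$ has two unary $p$-blocks;
* *linear* if the maximal arity is $1$ and some $p\in\Pi$ has two unary $p$-blocks;
* *branching* if some block has arity at least $2$.

Our upper bounds rest on the following description of reasons.

**Lemma 8.**

1. *If $Q$ is finite, it has finitely many reasons.*
2. *If $Q$ is sparse, every reason is denoted by an expression built from productions and powers $f^m$ of unary blocks. The number of productions and powers in it is bounded in terms of $Q$.*
3. *If $Q$ is not branching, all slots of a production, except possibly one, have smaller rank than its head. Reasons of depth $d$ then have size polynomial in $d$.*

For lower bounds we use the following data. If $Q$ is not finite, fix a profile $p$ witnessing its class, a nullary $p$-block $e$, and an alphabet $\Gamma$ of $p$-blocks:

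* $\Gamma=\{f,e\}$ with $f$ unary, if $Q$ is sparse;
* $\Gamma=\{f_0,f_1,e\}$ with $f_0\ne f_1$ unary, if $Q$ is linear, in which case we put $f=f_0$;
* $\Gamma=\{f,e\}$ with $f$ of arity at least $2$, if $Q$ is branching.

Write $\hat f(s)$ for $f(s,e,\dots,e)$. In some reason, replace a subtree of profile $p$ by $\hat f(\square)$, and call the result $U$. It has one hole, which is not its root. Filling the hole gives a map $s\mapsto U[s]$ from $\Gamma$-terms to reasons. This map is injective, since the hole has a fixed address.

The classes do not depend on how the TBox is written.

**Theorem 9.** *The number of reasons of depth at most $d$ is $O(1)$, $d^{\Theta(1)}$, $2^{d^{\Theta(1)}}$ or $2^{2^{\Theta(d)}}$ when $Q$ is finite, sparse, linear or branching, respectively. The class of a given query can be computed in exponential time.*

This classifies the examples of Table 1, with $C=\mathsf{Invited}$ and $\Sigma=\{\mathsf{Laureate},\mathsf{advisor},\mathsf{coauthor}\}$. Their reasons are, in turn, a single node, the paths over one role, the paths over two roles, and the full binary trees.

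Exponential time is needed. By R1 and R3, an $\mathcal{EL}$ query is finite iff it can be rewritten into a union of conjunctive queries, and deciding this is ExpTime-complete [3, 15].

### 4.3 From Automata to ABoxes

Let $Q$ not be finite. An *automaton* $M$ over $\Gamma$ is a nondeterministic top-down tree automaton. It has transitions $(z,\gamma,z_1,\dots,z_k)$, where $\gamma\in\Gamma$ has arity $k$. We write $\mathcal L(z)$ for the set of terms that have a run from state $z$.

Given $M$ and a set of initial states, we build the ABox $\mathcal A_M$ as follows.

* For every transition, take a copy of its block without the holes. For every initial state $z$, take a copy of $U$ without the hole, and call its root $a_z$.
* Each removed hole has a state: $z_i$ for the $i$-th hole of a transition, and $z$ for the hole of the copy of $U$ with root $a_z$.
* Suppose a hole with state $z'$ was attached to $c$ by the role $r$. Add $r(c,c')$ for the root $c'$ of every copy whose transition starts in $z'$.

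A run on $s$ from an initial state $z$ sends each block of $s$ to the copy of the transition used there. This gives a *run homomorphism* $U[s]\to(\mathcal A_M,a_z)$.

The ABox also merges different runs, and one might expect the TBox to combine their parts into new reasons. It cannot.

**Lemma 10.** *$\mathcal A_M$ is consistent. If $R$ is a reason and $h:R\to(\mathcal A_M,a_z)$, then $R=U[s]$ for some $s\in\mathcal L(z)$, and $h$ is a run homomorphism.*

*Proof.* Every individual $c$ inherits a profile and a production from the node it copies. Its concept assertions are the label of that production. Each assertion $r(c,c')$ belongs to exactly one slot, namely the pair of $r$ and the profile of $c'$.

Call a homomorphism from a tree to $(\mathcal A_M,c)$ an *unfolding at $c$* if every node has the full label of its image and exactly one child in each slot. Within a copy, an unfolding has no choice. At a hole, it chooses a transition. So the unfoldings at $a_z$ are exactly the run homomorphisms.

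*Claim.* Let $h:S\to(\mathcal A_M,c)$, where $S$ is a tree and $c$ has profile $(t,t^-)$. Then $\tau(S)\subseteq t$. If $\tau(S)\not\subseteq t^-$, there are a tree $T$ and a homomorphism $g:T\to S$ such that $h\circ g$ is an unfolding at $c$.

We use induction on $S$, with the notation of Lemma 6 for the production of $c$. The root label of $S$ is contained in $L$. Each subtree at a child of the root is mapped into some slot $j$, and has type contained in $t_j$ by induction. By F1, $\tau(S)\subseteq\theta(L,Z)=t$.

If the root of $S$ lacks some $A\in L$, then $\tau(S)\subseteq\theta(L\setminus\{A\},Z)$. If all subtrees mapped into some slot $j$ have type contained in $t_j^-$, then $\tau(S)\subseteq\theta(L,Z_j)$. In both cases $\tau(S)\subseteq t^-$, by $(*)$.

Hence, if $\tau(S)\not\subseteq t^-$, the root has label $L$, and each slot $j$ receives a subtree $S_j$ with $\tau(S_j)\not\subseteq t_j^-$. Induction gives maps $T_j\to S_j$. They combine into the required map from $T=\langle L;(r_1,T_1),\dots,(r_k,T_k)\rangle$. This proves the claim.

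No profile in $\Pi$ contains $\bot$, so $\mathcal A_M$ is consistent by the claim and F2. The profile of $a_z$ is accepting. For a reason $R$, the claim therefore gives $g:U[s]\to R$ such that $h\circ g$ is a run homomorphism. By R2, $g$ is an isomorphism. ∎

## 5 Existence of Explanations

By Lemma 4, facts $a_1,\dots,a_n$ have a CE iff the tuple $(a_1,\dots,a_n)$ is an instance of $C$ in the direct power $\mathcal A^n$. For bounded $n$, this is a polynomial-time test. For unbounded $n$, Lemma 10 lets the facts simulate an intersection of automata, and Lemma 8 gives matching algorithms.

**Theorem 11.** *For a fixed $\mathcal{EL}_\bot$ query $Q$, the existence problem is in AC⁰ if $Q$ is finite. It is NP-complete if $Q$ is sparse, PSpace-complete if $Q$ is linear, and ExpTime-complete if $Q$ is branching.*

One might hope to decide existence by inspecting only small groups of facts. This works exactly in the finite case.

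**Corollary 12.** *$Q$ is finite iff there is a number $m\ge1$ such that a CP has a CE whenever all its restrictions to at most $m$ facts have one.*

*Proof.* Suppose there are at most $m$ reasons and the CP has no CE. For each reason, choose a fact outside its extension. The chosen facts have no CE.

If $Q$ is not finite, take distinct terms $s_0,\dots,s_m$ and initial states with $\mathcal L(z_i)=\{s_j\mid j\ne i\}$. By Lemma 10, any $m$ of the facts $a_{z_i}$ share a reason, but all $m+1$ do not. A new individual serves as the foil. It is not an instance, because otherwise the unlabelled one-node tree would be the only reason. ∎

## 6 Difference-Minimal Explanations

To shrink a difference, one may have to replace the pattern by a much larger one. The difficulty of the existence problem therefore remains when a CE is given. It remains even for a single fact, where a CE always exists.

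**Theorem 13.** *For a fixed $\mathcal{EL}_\bot$ query $Q$, verifying subset-minimality of the difference is in PTime if $Q$ is finite. It is coNP-complete if $Q$ is sparse, PSpace-complete if $Q$ is linear, and ExpTime-complete if $Q$ is branching. The lower bounds hold for CPs with one fact, and also for CPs with one foil.*

In the reduction, every foil lacks two assertions for a short default reason. One of the two can be saved exactly when the given automata accept a common term.

## 7 Smallest Explanations

Patterns need not be trees, so they can be smaller than the reasons that map to them. However, two nodes of a reason can share a variable only if every fact sends them to the same individual. Lemma 10 determines these individuals, which gives lower bounds for arbitrary patterns. The resulting separation of the four classes needs no complexity assumption.

**Theorem 14.** *For a fixed $\mathcal{EL}_\bot$ query $Q$,*

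$$\mathsf{size}_Q(N)=\begin{cases}O(1)&\text{if }Q\text{ is finite},\\ 2^{\Theta(\sqrt{N\log N})}&\text{if }Q\text{ is sparse},\\ 2^{\Theta(N)}&\text{if }Q\text{ is linear},\\ 2^{\Theta(N\log N)}&\text{if }Q\text{ is branching}.\end{cases}$$

## 8 Conclusion and Future Work

The cost of a joint contrastive explanation in $\mathcal{EL}_\bot$ is determined by how quickly the number of reasons grows with their depth. With finitely many reasons, constant-size explanations suffice whenever one exists. With infinitely many, existence is at least NP-hard and explanations can be superpolynomially large, although instance checking stays tractable.

We have not classified the other optimality criteria of [11]. Minimising the cardinality of the difference does not follow Table 1: under $\{a,b\}$, a single foil never needs more than one new assertion, since it can borrow the advisor of a fact. Inverse roles and $\mathcal{ALC}$ are also not covered, as F1 fails for them.

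## A Reasons

### Proof of Lemma 6

(1) The first formula is F1. A homomorphism $h:S\to T$ splits iff the root of $S$ has label $L$ and, for every $j$, the subtree at some child of the root is mapped to $T_j$ by a splitting restriction of $h$.

Suppose $h$ does not split. Then either some $A\in L$ is missing at the root, or for some $j$ all subtrees mapped to $T_j$ have type contained in $t_j^-$. By F1 and monotonicity, $\tau(S)$ is contained in the right-hand side of $(*)$.

Conversely, deleting $A$ from the root of $T$ gives a non-splitting map from a tree of type $\theta(L\setminus\{A\},Z)$. To obtain $\theta(L,Z_j)$, replace $T_j$ by finitely many trees, possibly none, that have non-splitting maps to $T_j$ and whose types have union $t_j^-$.

(2) Properness and $(*)$ give $Z_j\ne Z$ for every $j$. Hence $t_j^-\ne t_j$, and $\{r_j\}\times t_j$ contains a pair that lies in no other $\{r_i\}\times t_i$. This bounds $k$ and makes the slots distinct. It also excludes $T_j\to T_i$ when $i\ne j$ and $r_i=r_j$.

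Finally, $\bot\in t_j$ would imply $\bot\in\tau(T)$. So each $p_j$ is proper, and $T$ is reduced by induction.

(3) Either condition implies that $T$ is consistent and reduced. For reduced $T$, a map $S\to T$ splits iff $T\to S$, because the only endomorphism of $T$ is the identity. Thus $C\notin\tau^-(T)$ is exactly the minimality condition of Definition 3. ∎

### Proof of Lemma 8

(1) No profile repeats along a path in a reason. So reasons have bounded depth, and there are finitely many.

(2) A tree of profile $p$ has the form $f_p^m(e')$. Here $e'$ is a nullary $p$-block and $f_p$ is the unique unary $p$-block, with $m=0$ if there is none. The tree $e'$ arises by one production from subtrees in which $p$ does not occur.

Apply the same decomposition to these subtrees. Each level excludes one more profile, so there are at most $|\Pi|$ levels. The branching is bounded by Lemma 6(2).

(3) The rank of a slot is at most that of the head $p$, with equality iff $p$ is reachable from the slot. If two slots reach $p$, some tree of profile $p$ has two disjoint subtrees of profile $p$. Its term then contains a block of arity at least $2$.

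In the non-branching case, the nodes with the same rank as the root therefore form a path. A bounded number of subtrees of smaller rank is attached to each of them. By induction, a tree of rank $k$ and depth at most $d$ has $O((d+1)^k)$ nodes. ∎

### Proof of Theorem 9

*Counting.* The finite case is Lemma 8(1). In the other cases, a term $s$ of height $n$ gives a reason $U[s]$ of depth $O(n)$. The three alphabets have $\Omega(n)$, $2^{\Omega(n)}$ and $2^{2^{\Omega(n)}}$ terms of height at most $n$, which gives the lower bounds.

In the sparse case, a reason of depth at most $d$ is given by one of boundedly many expressions, with boundedly many exponents, each at most $d$. In the linear and branching cases, it has $d^{O(1)}$ and $2^{O(d)}$ nodes, respectively. There are $2^{O(m)}$ trees with at most $m$ nodes. This gives the upper bounds.

*Computing the class.* There are exponentially many profiles. By Lemma 6(2), there are also only exponentially many candidate productions with a proper head. Using Lemma 6(1), compute bottom-up those that occur in trees. Keep those reachable from an accepting profile. This yields the grammar of Section 4.1.

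The query is finite iff no profile reaches itself in one or more steps. It is branching iff some production has two slots that reach its head. One direction of this was shown in Lemma 8(3). For the other, take the production at the lowest common ancestor of two holes of a block.

It remains to count, up to $2$, the unary $p$-blocks for each $p$. For $p'\ne p$ and $i\in\{0,1\}$, consider the derivations from $p'$ that never expand $p$, expand all other profiles, and leave exactly $i$ occurrences of $p$. Their numbers, capped at $2$, are the least solution of the sum-and-product equations given by the productions. The productions with head $p$ then give the desired count, because derivations are unique.

All these tests are polynomial in the size of the grammar. ∎

## B Existence of Explanations

Let $\lambda(N)$ be Landau's function, the largest least common multiple of positive integers with sum at most $N$. We use two classical results:

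* $\ln\lambda(N)\sim\sqrt{N\ln N}$ [13].
* Every power of an $N\times N$ Boolean matrix equals a power with exponent at most $N^2+\lambda(N)$ [20, 18].

### Proof of Theorem 11

*Upper bounds.* By Lemma 4(2), it suffices to solve the *common reason problem*: given an ABox $\mathcal A$ and a set $X$ of individuals, is $X\subseteq R^{\mathcal A}$ for some reason $R$? Let $N$ be the number of individuals in the input, and restrict all extensions to these individuals.

If $Q$ is finite, the problem is expressed by the first-order sentence $\bigvee_R\forall y\,(X(y)\rightarrow R(y))$. It is thus in AC⁰.

If $Q$ is sparse, associate a Boolean matrix with each unary block. Its entry $(c,c')$ is $1$ iff the block maps to $\mathcal A$ with its root sent to $c$ and its hole sent to $c'$. Applying the block to a tree multiplies the extension of the tree by this matrix.

In the expression from Lemma 8(2), we can therefore lower every exponent to at most $N^2+\lambda(N)$. This changes neither profiles nor extensions. An NP algorithm guesses such an expression with binary exponents and evaluates it by repeated squaring.

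For the remaining cases, call $(p,Y)$ *realised* if some tree of profile $p\in\Pi$ has extension $Y$. We need a realised pair with $p$ accepting and $X\subseteq Y$. The extension of a tree is computable in polynomial time from its root production and the extensions of its subtrees. There are $O(2^N)$ pairs, so a bottom-up fixpoint computation runs in exponential time.

If $Q$ is linear, check a pair by guessing a production and extensions for its slots that yield $Y$. Check the slots of smaller rank recursively. Then continue with the slot of equal rank, if there is one, reusing the current space. By Lemma 8(3), the stack has at most $|\Pi|$ frames. Savitch's theorem gives PSpace.

*Lower bounds.* We reduce from the problem whether $\mathcal L(z_1)\cap\dots\cap\mathcal L(z_n)\ne\emptyset$, for states of an automaton $M$ over $\Gamma$. In the sparse case this is intersection non-emptiness for unary word automata, which is NP-hard [22, 9]. In the linear case it is the same problem over two letters, which is PSpace-hard [12].

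For tree automata over arbitrary ranked alphabets, the problem is ExpTime-hard [7, 21]. To transfer this to the branching alphabet, write $s\cdot s'$ for $f(s,s',e,\dots,e)$. Encode the $i$-th symbol, applied to terms with codes $s_1,\dots,s_k$, as

$$\hat f^{\,i}(e)\cdot(s_1\cdot(s_2\cdots(s_k\cdot e))).$$

This encoding is injective. An automaton for an encoded language is obtained with polynomial overhead.

We may assume that every $\mathcal L(z_i)$ is nonempty. This is testable in polynomial time, and if it fails we substitute the languages $\{e\}$ and $\{\hat f(e)\}$. Take $\mathcal A_M$, the facts $a_{z_1},\dots,a_{z_n}$, and a new individual as the foil, as in Corollary 12. By Lemmas 4(2) and 10 and the injectivity of $s\mapsto U[s]$, this CP has a CE iff the intersection is nonempty. ∎

## C Difference-Minimal Explanations

### Proof of Theorem 13

*Upper bounds.* Let $\Delta=\mathsf{diff}(E)$. Then $E$ is not difference-minimal iff the condition of Lemma 4(3) holds for $\Delta\setminus\{\alpha\}$, for some $\alpha\in\Delta$.

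If $Q$ is finite, try every $\alpha$ and every reason. For each fact and each foil separately, there are polynomially many maps to inspect.

Otherwise, guess $\alpha$ and, for each foil $b$, a consistent ABox $\mathcal B_b\subseteq\mathcal A\cup(\Delta\setminus\{\alpha\})$. Solve the common reason problem on the disjoint union of $\mathcal A$ and all $\mathcal B_b$. Here $X$ consists of the facts in $\mathcal A$ and of each foil $b$ in its own $\mathcal B_b$. The guesses have polynomial size. By Appendix B, non-minimality is in NP, PSpace or ExpTime, respectively.

*Lower bounds.* Take an instance $M,z_1,\dots,z_n$ of the intersection problem. Add a state $z_0$ that accepts all terms, and a state $z_e$ whose only transition reads $e$. For $0\le i\le n$, add new states $z_i',z_i''$ with the transitions

$$(z_i'',f,z_i',z_e,\dots,z_e),\qquad (z_i',e),\qquad (z_i',f,z_i,z_e,\dots,z_e).$$

Then

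$$\mathcal L(z_i'')=\{\hat f(e)\}\cup\{\hat f(\hat f(s))\mid s\in\mathcal L(z_i)\}.$$

Build $\mathcal A_M$ with the initial states $z_i''$, and write $c_i$ for $a_{z_i''}$. Let $\alpha_i$ be the role assertion leading from the $i$-th copy of $U$ to the copy of the first transition above. Let $\beta_i$ be the role assertion leading from that copy to the copy of $(z_i',e)$.

Every run homomorphism at $c_i$ uses $\alpha_i$. It uses $\beta_i$ iff its term is $\hat f(e)$. It uses neither $\alpha_j$ nor $\beta_j$ for $j\ne i$.

Choose $I=\{0\}$ to obtain one foil, or $I=\{1,\dots,n\}$ to obtain one fact. Put

$$\Delta=\{\alpha_i,\beta_i\mid i\in I\},\qquad\mathcal A=\mathcal A_M\setminus\Delta.$$

The individuals $c_i$ with $i\in I$ are the foils. They are not instances of $C$, by R1 and Lemma 10. The other $c_i$ are the facts, and the reason $U[\hat f(e)]$ maps to each of them.

By R3, this reason and its run homomorphisms form a CE $E$ with difference $\Delta$. Its conflict sets are empty, since $\mathcal A_M$ is consistent.

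If $s\in\bigcap_{i\ge1}\mathcal L(z_i)$, then $U[\hat f(\hat f(s))]$ gives a CE with difference $\{\alpha_i\mid i\in I\}$. So $E$ is not difference-minimal.

Conversely, suppose some CE has difference $\Delta'\subsetneq\Delta$. By Lemma 4(3), one reason maps to $(\mathcal A\cup\Delta',c_i)$ for all $i$. Since $\mathcal A\cup\Delta'\subseteq\mathcal A_M$, Lemma 10 shows that these maps are run homomorphisms for one common term. This term is not $\hat f(e)$, as the maps would then use all of $\Delta$. So it is $\hat f(\hat f(s))$ with $s\in\bigcap_{i\ge1}\mathcal L(z_i)$.

Hence $E$ is difference-minimal iff the intersection is empty. ∎

## D Smallest Explanations

### Proof of Theorem 14

*Upper bounds.* By Lemma 4(1), it suffices to find a small pattern that entails $C(x)$ and maps to all facts.

* If $Q$ is finite, take a common reason.
* If $Q$ is sparse, lowering the exponents as in Appendix B gives a common reason of size $O(N^2+\lambda(N))$.
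* If $Q$ is linear, take a smallest common reason. No two subtrees along a path have the same profile and extension, since the upper one could otherwise be replaced by the lower one. So the depth is less than $|\Pi|2^N$, and the size is $2^{O(N)}$ by Lemma 8(3).
* If $Q$ is branching, take the power $\mathcal A^{|\mathbf a|}$, with the tuple of facts as $x$. A common reason maps to it, and its projections map it to the facts. It has at most $N^N$ variables and $|\Sigma|N^{2N}$ atoms.

*Lower bounds.* Consider the CP of Appendix B for an automaton with initial states $z_1,\dots,z_k$. Let $q$ be the pattern of any CE, and let $g$ map a reason to $(q,x)$. By Lemma 10, the reason is $U[s]$ for a common term $s$, and each $h_{a_{z_i}}\circ g$ is the homomorphism of a run on $s$.

The *configuration* at a position of $s$ is the tuple of states of these $k$ runs. Let $y$ be the image under $g$ of the root of the block at that position. The individuals $h_{a_{z_i}}(y)$ identify the transitions used, so $y$ determines the configuration. If $K$ configurations occur, the image of $g$ has at least $K$ variables. Since this image is connected, $|q|\ge K-1$.

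We now give automata with $O(n)$ transitions and initial states, so that $N=O(n)$. In each case a common term exists, and any runs on a common term pass through many configurations.

*Sparse.* Choose $m_1,\dots,m_k$ with sum at most $n$ and least common multiple $\lambda(n)$. Let $z_i$ start a cycle of length $m_i$ that accepts $f^m(e)$ iff $m\equiv-1\pmod{m_i}$. The common terms are those with $m\equiv-1\pmod{\lambda(n)}$. Their first $\lambda(n)$ positions have distinct configurations.

*Linear.* We simulate a binary counter. A letter is a pair $(u,v)\in\{0,1\}^2$ of an incoming and an outgoing carry. It is read as $f_uf_v$, through an intermediate state.

There are *bit states* $(j,w)$, for $0\le j<n$ and $w\in\{0,1\}$.

* If $j>0$, every letter leads to $(j-1,w)$.
* If $j=0$, only the letters $(u,u\wedge w)$ are allowed, and they lead to $(n-1,w\oplus u)$.
* The state accepts $e$ iff $w=1$.

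There are also *control states* $[j,u]$, for $0\le j<n$ and $u\in\{0,1\}$.

* Only the letters $(u,v)$ with this first component are allowed.
* They lead to $[j+1,v]$ if $j<n-1$, and to $[0,1]$ if $j=n-1$.
* Only $[0,1]$ accepts $e$.

The initial states are $[0,1]$ and $(i,0)$ for $0\le i<n$. The run from $(i,0)$ stores bit $i$ and updates it at the steps congruent to $i$ modulo $n$. At each step, exactly one letter is allowed by all runs. Every $n$ letters add $1$ to the counter, modulo $2^n$.

All runs accept $e$ exactly when a round ends with all bits equal to $1$. So a common term exists, and each common term passes through at least $2^n$ configurations.

*Branching.* Treat $f$ as binary, by sending its other arguments to a state that accepts only $e$. Let $\sigma=(1\ 2)$ and $\rho=(1\ 2\cdots n)$. Take initial states $1,\dots,n$, where $i$ accepts $e$ and reads $f$ with the successor states $\sigma(i)$ and $\rho(i)$.

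Add three cycles, of the pairwise coprime lengths $n$, $n+1$ and $2n+1$, each with one initial state. Each cycle counts the depth modulo its length in both arguments, and accepts $e$ only at residue $-1$.

The complete binary term of depth $n(n+1)(2n+1)-1$ is accepted from all initial states. Every common term contains all positions in $\{1,2\}^{\le n^3}$.

An adjacent transposition has the form $\rho^j\sigma\rho^{n-j}$, and every permutation is a product of at most $\binom n2$ of them. Every permutation is therefore a word of length at most $n^3$ in $\sigma$ and $\rho$. So the runs from $1,\dots,n$ take all $n!$ possible arrangements of these states.

The lower bounds $\lambda(n)-1$, $2^n-1$ and $n!-1$, with $N=O(n)$, match the upper bounds. ∎
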